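\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{ass}[thm]{Assumption}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\rr}{\mathbb R}
\newcommand{\CF}{\mathcal F}
\newcommand{\CK}{\mathcal K}
\newcommand{\CV}{\mathcal V}
\newcommand{\CW}{\mathcal W}
\newcommand{\CZ}{\mathcal Z}
\newcommand{\mm}{\mathfrak m}
\newcommand{\e}{\varepsilon}
\newcommand{\dl}{\delta}
\newcommand{\la}{\lambda}
\newcommand{\vt}{\vartheta}
\newcommand{\wdt}{\widetilde}
\newcommand{\wdh}{\widehat}
\newcommand{\qv}[1]{\langle #1\rangle}

\begin{document}
\title[Memory of near-optimal controllers for SPDEs]{Partially Observed Control of Stochastic Heat Equations with Finitely Many Sensors and Actuators: The Worst-Case Memory of Near-Optimal Controllers}
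\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This work determines how much a controller has to remember in order to be $\e$-optimal for a partially observed system of semilinear stochastic heat equations on an interval. The horizon is finite, the coefficients are smooth with uniform bounds on their derivatives, and there are finitely many sensors and actuators. The control domain is compact and may be nonconvex, the control may enter every coefficient, and the state and observation noises may be correlated. We show that $\e^{-o(1)}$ bits suffice. For coefficients of Gevrey class and $L=\log(1/\e)$, the logarithm of the number of bits needed in the worst case has exact order $\sqrt{L\log L}$ if space-time white noise is absent or additive, and exact order $L^{2/3}$ if it may be multiplicative. The exponent $2/3$ comes from intermittency. The results concern the working memory of the controller, not the time needed to design it.
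\end{abstract}
\maketitle

\section{Introduction}
This paper concerns the information that a controller must retain when it sees a system only through noisy measurements. For finite-dimensional linear systems with Gaussian noise, Wonham's separation theorem \cite{Won68} shows that finitely many numbers are enough. For nonlinear systems, the role of these numbers is played by the conditional law of the state; see Fleming and Pardoux \cite{FP82}. In general this law has no finite-dimensional realization, even for a scalar signal \cite{HMS83}.

For stochastic partial differential equations (SPDEs), the conditional law is a measure on a function space. Partially observed problems of this kind go back to Bensoussan and Viot \cite{BV75} and Ahmed \cite{Ahm96}. Our starting point is the work of Cao, Qian, and Yin \cite{CQY25} on a semilinear heat equation with finite-dimensional observations, correlated noise, and control in all coefficients. They give a maximum principle of Peng's type and propose an algorithm that carries a cloud of finite element particles; its convergence is left open. Their model raises a question that precedes the analysis of any particular scheme. The state is infinite-dimensional, but only finitely many signals enter and leave the controller. How much of the conditional law does a good controller need?

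For finite-dimensional diffusions, near-optimality of finite models is proved in \cite{DPY26}, and convergence of particle approximations in \cite{LTY26}. Bayraktar et al.\ \cite{BEHZ26} show that the value of a problem with $S$ weighted particles converges at the rate $S^{-1/2}$, and in general no faster, so that this approximation has size polynomial in $1/\e$. Finite-memory control in discrete time is studied in \cite{KES26}. In filtering without control, recursions based on Wiener chaos appear in \cite{LMR97}. Closest to our upper bound is the work of Crisan and Ortiz-Latorre \cite{CO20}, who discretize the filter of a smooth finite-dimensional signal to high order. Such It\^o--Taylor expansions use powers of the generator, which are not available for the rough solutions considered here. We know of no published upper or lower bound on the memory needed to control a nonlinear SPDE from partial observations.

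We prove that for smooth coefficients and finitely many actuators, fewer than any power of $1/\e$ bits suffice. For Gevrey coefficients we find the order of the logarithm of the worst-case memory. With $L=\log(1/\e)$, it is $\sqrt{L\log L}$ without multiplicative white noise and $L^{2/3}$ with it. The first lower bound is caused by the many time scales of the heat semigroup and holds already for affine coefficients. The second is caused by the growth $e^{ck^3}$ of the $k$th moment of the parabolic Anderson model \cite{BC95}. In particular, no power of $L$ suffices in the worst case. Our assumptions allow space-time white noise and point sensors. On the other hand, they require more smoothness than \cite{CQY25} and exclude infinite-dimensional control domains.

The upper bound grew out of the device, due to Stannat and Wessels \cite{SW21} and used in \cite{CQY25}, of writing a linear equation for the tensor square of the first variation. We treat products of variations of all orders and average them over the unobserved noise. Several other ingredients are borrowed. Taylor expansions that keep the semigroup intact appear in \cite{JK10}, closed equations for conditional moments in \cite{MW78}, and compression of parabolic kernels by sums of exponentials in \cite{SLL06}. The weighted moment norms are those of \cite{FK09}. Balancing the order of a scheme against its step is familiar from \cite{BACS07}. The description of the value as an infimum of linear functionals goes back to \cite{SS73}, and its link with covering the reachable conditional laws to \cite{HLR07}. The lower bounds imitate the index problem of communication complexity \cite{KNR99}.

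Let $\Lambda=(0,\pi)$. On a filtered probability space $(\Omega,\CF,\{\CF_t\},\PP)$, let $W$ be a cylindrical Wiener process in a separable Hilbert space $\Xi$, let $\CW$ be an $\rr^{d_0}$-valued space-time white noise on $\Lambda$, and let $Y$ be a Brownian motion in $\rr^d$. These and the initial state $x_0$ are independent. The state $x_t(\la)\in\rr^{d_0}$ and the observation satisfy
\begin{equation}\label{spde}
\left\{\begin{aligned}
dx_t&=[\Delta x_t+b(x_t,u_t)]dt+\sigma(x_t,u_t)dW_t+\varsigma(x_t,u_t)d\CW_t+g^j(x_t,u_t)dB^j_t,\\
dY_t&=h(x_t,u_t)dt+dB_t,
\end{aligned}\right.
\end{equation}
on $[0,T]$, with Dirichlet boundary conditions. The index $j$ is summed, and $\varsigma$ multiplies $\CW$ pointwise and componentwise. As in \cite{CQY25}, the second equation defines $B$. Thus $x$ is the mild solution of an equation driven by $(W,\CW,Y)$ with drift $\wdt b:=b-g^jh^j$. An admissible control is a progressively measurable functional of $Y$ with values in a set $U$. Put
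\begin{equation}\label{rc}
r_t=\int_0^th^j(x_s,u_s)dY_s^j-\frac12\int_0^t|h(x_s,u_s)|^2ds,\qquad c_t=\int_0^t\ell(x_s,u_s)ds .
\end{equation}
Under $d\QQ=e^{r_T}d\PP$ the process $B$ is a Brownian motion. The cost is
\[
J(u)=\EE^\QQ[c_T+m(x_T)]=\EE\big[e^{r_T}(c_T+m(x_T))\big],
\]
and $J^*$ is its infimum over all admissible controls.

A \emph{controller with $\mm$ bits} consists of sampling times $0=s_0<s_1<\dots<s_k=T$, a fixed $q_0\in\{0,1\}^\mm$, and Borel maps $\mathsf A_i,\mathsf U_i$ that generate
\begin{equation}\label{ctrl}
u_t=\mathsf A_i(q_i)\ \text{ on }[s_i,s_{i+1}),\qquad q_{i+1}=\mathsf U_i\big(q_i,u_{s_i},Y_{s_{i+1}}-Y_{s_i}\big)\in\{0,1\}^\mm .
\end{equation}
Let $\mm(\e)$ be the least $\mm$ for which some such controller has $J(u)\le J^*+\e$. This number measures what is carried from one sampling time to the next. The size of the tables $\mathsf A_i$ is not counted.

The paper is arranged as follows. Section \ref{sec:ass} states the assumptions and the two theorems. Section \ref{sec:var} bounds variations of all orders. Section \ref{sec:rep} represents the cost on a short time block by iterated integrals of the control and the observation. Section \ref{sec:alg} constructs the controller, and Section \ref{sec:ex} gives the examples that prove the lower bounds.

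\section{Notation and assumptions}\label{sec:ass}
Let $E=C(\overline\Lambda;\rr^{d_0})$, with the supremum norm $\|\cdot\|$. The coefficients are defined on $E\times[-1,1]^\nu$, and $m$ on $E$. The maps $b,\varsigma,g^j$ take values in $E$, $\sigma$ in $C(\overline\Lambda;\Xi^{d_0})$, $h$ in $\rr^d$, and $\ell,m$ in $\rr$. We write $S_t$ for the Dirichlet heat semigroup and $e_k(\la)=\sqrt{2/\pi}\sin k\la$. The norm of $L^p(\Omega)$ is $\|\cdot\|_p$, and $|\cdot|_1$ is the $\ell^1$ norm of a vector. Throughout, $0<\e\le e^{-e}$ and $L=\log(1/\e)$.

\begin{ass}\label{ass}
There are constants $1\le M_0\le M_1\le\cdots$ such that:
\begin{itemize}
\item[{\rm(H1)}] $U\subset[-1,1]^\nu$ is nonempty and compact, and $b,\sigma,\varsigma,g^j,h,\ell$ are affine in $u$.
\item[{\rm(H2)}] The coefficients are infinitely Fr\'echet differentiable in $x$. For $x\in E$ and $u\in[-1,1]^\nu$, we have $|h(x,u)|\le M_0$ and
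\begin{align*}
&\|f(0,u)\|\le M_0,\quad\|D^kf(x,u)\|\le M_k\quad(k\ge1) &&\text{for }f=\wdt b,\sigma,\varsigma,g^j,h,\\
&\|D^kf(x,u)\|\le M_k(1+\|x\|)^2\quad(k\ge0)&&\text{for }f=\ell,m.
\end{align*}
\item[{\rm(H3)}] $\|x_0\|_{H^1_0}\le M_0$ almost surely.
\end{itemize}
\end{ass}

Since $U$ need not be convex, (H1) covers every dependence of the form $\sum_{i\le\nu}\psi_i(u)f_i(x)$ with continuous $\psi_i$ on a compact set: after scaling, take $(\psi_i(u))_i$ as the control. In particular it covers arbitrary dependence on finitely many actions. Condition (H2) includes Nemytskii operators of smooth functions with bounded derivatives, bounded smooth functions of point values or averages of $x$ with bounded derivatives, and quadratic costs. When $g$ is bounded, the condition on $\wdt b$ follows, with larger constants, from the same condition on $b$. No nondegeneracy is assumed. Two further conditions are used only where stated:
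\begin{itemize}
\item[(H4)] (Gevrey bounds) $M_k\le(K_0(k+1))^{K_0(k+1)}$ for some $K_0\ge1$ and all $k$.
\item[(H5)] (No multiplicative white noise) $\varsigma$ does not depend on $x$.
\end{itemize}
Under (H5), the coefficients $\sigma$ and $g$ may still depend on $x$.

\subsection{Main results}

\begin{thm}[Sufficient memory]\label{thm:up}
Let Assumption \ref{ass} hold.
\begin{itemize}
\item[{\rm(i)}] For every $\alpha>0$, we have $\mm(\e)\le K_\alpha\e^{-\alpha}$.
\item[{\rm(ii)}] Under {\rm(H4)}, we have $\mm(\e)\le\exp(KL^{2/3})$.
\item[{\rm(iii)}] Under {\rm(H4)} and {\rm(H5)}, we have $\mm(\e)\le\exp(K\sqrt{L\log L})$.
\end{itemize}
The constants depend only on $T,d,d_0,\nu$, together with $\alpha$ and $(M_k)$ in {\rm(i)}, and $K_0$ in {\rm(ii)} and {\rm(iii)}. In each case the sampling times and the update maps $\mathsf U_i$ can be chosen to depend only on these data and $\e$.
\end{thm}

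\begin{thm}[Necessary memory]\label{thm:low}
Let $T=d=1$ and $U=\{(a,a^2):|a|\le1\}$. There are absolute constants $K_0$ and $c>0$ such that, for every sufficiently small $\e$, the following models exist. Both satisfy Assumption \ref{ass} and {\rm(H4)} with this $K_0$.
\begin{itemize}
\item[{\rm(i)}] A model with $d_0=1$, $\varsigma=0$, and dynamics affine in $x$, for which $\mm(\e)\ge\exp(c\sqrt{L\log L})$.
\item[{\rm(ii)}] A model with $d_0=4$, for which $\mm(\e)\ge\exp(cL^{2/3})$.
\end{itemize}
\end{thm}

The models in Theorem \ref{thm:low} depend on $\e$ and have nonlocal coefficients. They show that the uniform bounds (ii) and (iii) of Theorem \ref{thm:up} are optimal up to the constant in the exponent.

Theorem \ref{thm:up} also applies to filtering. Take uncontrolled dynamics, $U$ as in Theorem \ref{thm:low}, $m=0$, and $\ell=a^2-2a\varphi(x)$, where $|\varphi|\le1$ and $\varphi$ has bounded derivatives. Then
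\[
J(u)-J^*=\EE^\QQ\int_0^T\big|a_t-\EE^\QQ[\varphi(x_t)\,|\,\CF^Y_t]\big|^2dt .
\]

\section{Variational estimates}\label{sec:var}
Fix an integer $N\ge256$ and put $P=32N$. From here to \eqref{key}, the letter $K$ denotes constants that depend only on $T,d,d_0,\nu,M_0,M_1$. They do not depend on $N$, on the control, or on the block length $\dl$ introduced below.

\subsection{Stochastic convolutions}
For a process $X$ on a time interval, let
\[
\|X\|_{p,\beta}=\sup_te^{-\beta t}(\EE\|X_t\|^p)^{1/p}.
\]
We say that a family of integral operators with kernels $\mathsf k_t$ is of \emph{type $(A,a)$ in $L^q$} if
\[
\|\mathsf k_t(\la,\cdot)\|_{L^q(\Lambda)}+\sqrt t\,\|\partial_\la\mathsf k_t(\la,\cdot)\|_{L^q(\Lambda)}\le At^{-a}\qquad\text{for all }\la\text{ and }t .
\]
By the method of images, $S_t$ is of type $(K,0)$ in $L^1$. By the eigenfunction expansion and $1-e^{-y}\le y^{1/12}$, it is of type $(K,1/4)$ in $L^2$, and $S_{t+\tau}-S_t$ is of type $(K\tau^{1/12},1/3)$ in $L^2$.

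\begin{lem}\label{lem:conv}
Let $X_t=\int_0^t\mathsf k_{t-s}f_s\,dZ_s$, where $dZ$ is $ds$, $dY^j$, $dW$, or $d\CW$, and $f$ is progressively measurable with values in the corresponding coefficient space. Suppose that $0\le a\le1/3$ and that $\mathsf k$ is of type $(A,a)$ in $L^2$; type $(A,a)$ in $L^1$ is enough if $dZ\ne d\CW$. Then for $p\ge8$ and $\beta\ge1$,
\[
\|X\|_{p,\beta}\le KA\sqrt p\,\beta^{a-\frac12+\frac1{2p}}\|f\|_{p,\beta}.
\]
\end{lem}
\begin{proof}
Put $C=A\sqrt p\,\beta^{a-1/2}e^{\beta t}\|f\|_{p,\beta}$. The norm of $\mathsf k_s(\la,\cdot)-\mathsf k_s(\la',\cdot)$ is at most $2As^{-a-1/8}|\la-\la'|^{1/4}$, and $2a+1/4<1$. The Burkholder inequality, whose constant is $K\sqrt p$, and the Minkowski inequality give
\[
\|X_t(\la)\|_p\le KC,\qquad\|X_t(\la)-X_t(\la')\|_p\le KC\big(\sqrt\beta\,|\la-\la'|\big)^{1/4}.
\]
For $dZ=ds$, the Minkowski inequality alone gives the same bounds. Take nested grids with mesh comparable to $2^{-i}\beta^{-1/2}$, $i\ge0$. The $i$th grid has at most $K2^i\sqrt\beta$ points. Chaining bounds the $L^p$ norm of $\sup_\la|X_t(\la)|$ by
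\[
KC\sum_{i\ge0}(2^i\sqrt\beta)^{1/p}2^{-i/4}\le KC\beta^{1/(2p)}.\qedhere
\]
\end{proof}

Write $dF_s[x]=\wdt b\,ds+\sigma\,dW_s+\varsigma\,d\CW_s+g^jdY^j_s$, with coefficients evaluated at $(x_s,u_s)$, and put $\CK[x]_t=\int_0^tS_{t-s}\,dF_s[x]$. The state equation reads $x=S_\cdot x_0+\CK[x]$.

The factor $\sqrt p\,\beta^{a-1/2+1/(2p)}$ is at most $2(p/\beta)^{7/16}$ if $a=0$ and $\beta\ge p$. It is at most $2(p^2/\beta)^{3/16}$ if $a=1/4$ and $\beta\ge p^2$. We therefore set
\begin{equation}\label{beta}
\beta=\begin{cases}K_1N&\text{if (H5) is assumed},\\K_1N^2&\text{otherwise},\end{cases}
\qquad\Gamma=N^NM_Ne^{\beta}.
\end{equation}
For a large constant $K_1$, the map $\CK$ has Lipschitz constant at most $1/2$ in $\|\cdot\|_{p,\beta'}$ for all $8\le p\le P$ and $\beta'\ge\beta$. This is the only place where (H5) matters: it removes the white noise term from differences and derivatives of $\CK$.

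To measure the regularity of a state, define
\[
w(x)=1+\|x\|+\sum_{i\ge0}2^{i/16}\|S_{2^{-i}}x-x\| .
\]
Expanding $t$ in binary and using that $S$ is a contraction on $E$, we obtain
\begin{equation}\label{w}
\|S_tx-x\|\le t^{1/16}w(x),\qquad0\le t\le1 .
\end{equation}

\begin{lem}\label{lem:mom}
For every control and $t\le T$, we have $\|w(x_t)\|_P\le e^{K\beta}$.
\end{lem}
\begin{proof}
The contraction property and Lemma \ref{lem:conv} give $\|x\|_{P,\beta}\le K\sqrt N$. By (H3), $\|S_\tau x_0-x_0\|\le K\tau^{1/4}$. Lemma \ref{lem:conv} for the kernel $S_{t+\tau}-S_t$ then gives $\|S_\tau x-x\|_{P,\beta}\le KN\tau^{1/12}$ for $\tau\le1$. Sum over $\tau=2^{-i}$, using $1/16<1/12$.
\end{proof}

\subsection{A heat semigroup with few decay rates}
We divide $[0,T]$ into blocks of length $\dl$, where
\begin{equation}\label{delta}
T/\dl\in\mathbb N,\qquad\dl\le\Gamma^{-K_2}.
\end{equation}
The constant $K_2\ge1$ is taken large enough for the finitely many requirements below. Put $\tau=\dl^N$, $n_1=\lceil1/\tau\rceil$, and $n_0=\lceil2\log_2n_1\rceil$. Let $\CZ$ consist of $0$ and the $n_0$ Chebyshev nodes of each interval $[2^i,2^{i+1}]$, $0\le i<n_0$. Thus $|\CZ|\le K(N\log\dl^{-1})^2$ and $\max\CZ\le8\dl^{-2N}$.

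\begin{lem}\label{lem:exp}
There are numbers $|\omega_{k,z}|\le2$ such that the operators
\[
\wdt S_tx=\sum_{k\le n_1}\sum_{z\in\CZ}\omega_{k,z}e^{-zt}\qv{x,e_k}e_k,\qquad0\le t\le\dl,
\]
have the following properties. In $L^2$, the family $\wdt S$ is of type $(K,1/4)$ and $\wdt S-S$ is of type $(K\tau^{1/12},1/3)$. Moreover,
\[
\|\wdt S_tx\|\le K\|x\|,\qquad\|\wdt S_tx-S_tx\|\le K\tau^{1/16}w(x),\qquad\|\wdt S_tx-x\|\le K\dl^{1/16}w(x).
\]
\end{lem}
\begin{proof}
For $k\le n_1$, choose an interval $[a,2a]$ from the list that contains $k^2$. Interpolate $z\mapsto e^{-zt}$ at its nodes. The Lagrange polynomials $l_z$ are bounded by $2$ on the interval; put $l_z=0$ for the other $z\in\CZ$. Since $t^{n_0}e^{-at}\le n_0!\,a^{-n_0}$, the interpolation error is at most $2\cdot4^{-n_0}\le2n_1^{-4}$ for all $t\ge0$.

Set $\omega_{k,z}=e^{-k^2\tau}l_z(k^2)$. The kernel of $\wdt S_t-S_{t+\tau}$ and its $\la$-derivative are bounded by $K(n_1^{-2}+\sum_{k>n_1}ke^{-k})\le K\tau$. The assertions now follow from the properties of $S$ and from \eqref{w}.
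\end{proof}

Let $\wdt\CK$ be $\CK$ with $\wdt S$ in place of $S$. Apply Lemma \ref{lem:conv} with weight $1/\dl$. For $8\le p\le P$, each convolution with $S$ or $\wdt S$ on $[0,\dl]$ then has norm at most
\begin{equation}\label{small}
K\sqrt N\dl^{3/16}\le\dl^{1/16}
\end{equation}
in $\|\cdot\|_{p,0}$. In particular, $\CK$ and $\wdt\CK$ have Lipschitz constant at most $1/2$ in these norms.

\subsection{Variations of all orders}
For $v:E\to\rr$ that is $C^N$ on every finite-dimensional subspace, let $|v|_N$ be the least constant such that $\|D^kv(x)\|\le|v|_N(1+\|x\|)^2$ on all these subspaces for $0\le k\le N$. For the system started at a deterministic $\bar x\in E$ and run up to a time $t^*$, put
\[
\Psi_v=e^{r_{t^*}}\big(c_{t^*}+v(x_{t^*})\big).
\]
We consider two families, indexed by $\vt\in[0,1]$, with the control held fixed.
\begin{itemize}
\item[(a)] $x^\vt=S_\cdot(\bar x+\vt y)+\CK[x^\vt]$, where $t^*\le T$ and $\|y\|\le1$. Define $r^\vt,c^\vt$ by \eqref{rc} and put $\theta=1$.
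\item[(b)] $x^\vt=\bar x+\vt(\wdt S_\cdot\bar x-\bar x)+\vt\wdt\CK[x^\vt]$, where $t^*=\dl$ and $w(\bar x)<\infty$. Define $r^\vt,c^\vt$ as $\vt$ times the expressions \eqref{rc} along $x^\vt$, and put $\theta=\dl^{1/16}w(\bar x)$.
\end{itemize}
In both cases $\Psi_v^\vt$ is formed from $(x^\vt,r^\vt,c^\vt)$.

\begin{lem}\label{lem:var}
For $0\le k\le N$ there are random variables $\Theta_k(\vt)$, not depending on $v$, such that
\[
|\partial_\vt^k\Psi^\vt_v|\le(1+|v|_N)\Theta_k(\vt),\qquad\EE\Theta_k(\vt)\le\Gamma^{KN}\theta^k(1+\|\bar x\|)^2 .
\]
In case {\rm(b)} there is also a random variable $\Theta$, not depending on $v$, such that
\[
|\Psi_v-\Psi_v^1|\le(1+|v|_N)\Theta,\qquad\EE\Theta\le K\dl^{N/16}w(\bar x)^3 .
\]
\end{lem}
\begin{proof}
The solution is smooth in $\vt$ in every $L^p$, and likewise in any finite number of parameters. This follows in the usual way from the contraction estimate applied to difference quotients. Put $\xi^k=\partial^k_\vt x^\vt$. Let $a_k=\|\xi^k\|_{P/k,k\beta}$ in case (a) and $a_k=\|\xi^k\|_{P/k,0}$ in case (b).

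For a coefficient $f$ of the state equation, Fa\`a di Bruno's formula reads
\[
\partial_\vt^kf(x^\vt)=\sum_{\mathcal P}D^{|\mathcal P|}f(x^\vt)\big[\xi^{|A|}:A\in\mathcal P\big].
\]
The sum runs over the at most $N^N$ partitions of $\{1,\dots,k\}$. By H\"older's inequality, each term is at most $M_N\prod_Aa_{|A|}$ in the norm defining $a_k$. The term with $|\mathcal P|=1$ is absorbed by the contraction property. Using Lemma \ref{lem:exp} and \eqref{small} in case (b), we get $a_1\le K\theta$ and, for $k\ge2$,
\[
a_k\le K\Gamma\max_{|\mathcal P|\ge2}\prod_{A\in\mathcal P}a_{|A|}+KN\Gamma\theta\max_{\mathcal P'}\prod_{A\in\mathcal P'}a_{|A|}.
\]
Here $\mathcal P'$ runs over partitions of $\{1,\dots,k-1\}$. The last term occurs only in case (b), where it comes from the factor $\vt$ in front of $\wdt\CK$. Induction gives $a_k\le(KN\Gamma)^{k-1}(K\theta)^k$. Since $e^{k\beta T}\le\Gamma^{kT}$, in both cases
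\[
\|\xi^k\|_{P/k,0}\le(\Gamma^K\theta)^k\quad(k\ge1),\qquad\|x^\vt\|_{P,0}\le\Gamma^K(1+\|\bar x\|).
\]

Apply the same formula to $h$, $|h|^2$, $\ell$, and $v$. In case (b), an integral over $[0,\dl]$ contributes a factor at most $K\sqrt{N\dl}\le\theta$. We obtain $\|\partial_\vt^kr^\vt_{t^*}\|_{P/k}\le(\Gamma^K\theta)^k$ for $k\ge1$. For $k\ge0$, both $|\partial_\vt^kc^\vt_{t^*}|$ and $|\partial_\vt^kv(x^\vt_{t^*})|/|v|_N$ are dominated by a variable that does not depend on $v$ and has $L^{P/(k+2)}$ norm at most $\Gamma^{K(k+1)}\theta^k(1+\|\bar x\|)^2$. Since $h$ is bounded, $\|\exp r^\vt_{t^*}\|_2\le K$. The first assertion follows from the Leibniz rule and H\"older's inequality, because $1/2+(k+2)/P\le1$.

For the second assertion, write on $[0,\dl]$
\[
x-x^1=(S-\wdt S)\bar x+(\CK-\wdt\CK)[x]+\big(\wdt\CK[x]-\wdt\CK[x^1]\big).
\]
Both $x$ and $x^1$ are bounded by $K(1+\|\bar x\|)$ in $\|\cdot\|_{8,0}$. Lemmas \ref{lem:conv} and \ref{lem:exp} give $\|x-x^1\|_{8,0}\le K\tau^{1/16}w(\bar x)$, and hence the same bound for $\|r_\dl-r^1_\dl\|_8$. The mean value theorem and H\"older's inequality finish the proof.
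\end{proof}

For $0\le j\le T/\dl$, let $\CV_j$ be the set of cost functions $\bar x\mapsto\EE\Psi_m$ of all admissible controls with horizon $t^*=T-j\dl$. Case (a) of Lemma \ref{lem:var} and polarization, which costs a factor at most $e^N$, give
\begin{equation}\label{smooth}
|v|_N\le\Gamma^{KN}\qquad\text{for all }v\in\CV_j .
\end{equation}
No regularity of the control is needed here, since a control is a functional of $Y$ and does not change with $\bar x$.

\section{Representation of the cost by iterated integrals}\label{sec:rep}
\subsection{A linear system that does not depend on the model}
Write $u=(u^{(1)},\dots,u^{(\nu)})$ and $u^{(0)}=1$. The \emph{drivers} $Z^a$ are the finitely many processes
\[
\int_0^tu_s^{(i)}u_s^{(i')}ds,\qquad\int_0^tu^{(i)}_sdY^j_s,\qquad0\le i,i'\le\nu,\quad1\le j\le d .
\]
A \emph{word} of length $k\le N$ consists of drivers $a_1,\dots,a_k$ and a list of at most $N$ triples $(z,l,l')$, with $z\in\CZ$ and $0\le l<l'\le k+1$. Its integral is
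\begin{equation}\label{word}
\int_{0<s_1<\dots<s_k<t}\ \prod_{(z,l,l')}e^{-z(s_{l'}-s_l)}\,dZ^{a_1}_{s_1}\cdots dZ^{a_k}_{s_k},\qquad s_0=0,\quad s_{k+1}=t .
\end{equation}
We say that the triple runs from $s_l$ to $s_{l'}$ with rate $z$. Let $\gamma_i$ be the sum of the rates of the triples with $l\le i<l'$. Then \eqref{word} is the last coordinate of the chain
\begin{equation}\label{chain}
I^0_t=e^{-\gamma_0t},\qquad dI^i_t=-\gamma_iI^i_tdt+I_t^{i-1}dZ^{a_i}_t,\quad I_0^i=0\quad(1\le i\le k).
\end{equation}
Let $I_t\in\rr^n$ collect the chains of all words. Counting words gives
\begin{equation}\label{n}
n\le\big(K|\CZ|(N+2)^2\big)^{N+1}\le(N\log\dl^{-1})^{KN}.
\end{equation}

\subsection{The cost on one block}
By an \emph{observed element} of $\CV_j$ we mean an $\CF^Y_\dl\otimes\mathcal B(E)$-measurable function $v$ with $v(\omega,\cdot)\in\CV_j$. The next estimate holds for such random $v$. This is needed because the later control reacts to the observations in the present block.

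\begin{prop}\label{prop:rep}
For $v\in\CV_j$ and $w(\bar x)<\infty$, there is a vector $\kappa(\bar x,v)\in\rr^n$ with
\[
|\kappa(\bar x,v)|_1\le\dl^{-K_3N^3}w(\bar x)^{2N},
\]
where $K_3$ is a constant, such that the following holds. For every control on $[0,\dl]$ and every observed element $v$ of $\CV_j$, with $t^*=\dl$,
\[
\big|\EE\Psi_v-\EE\qv{\kappa(\bar x,v),I_\dl}\big|\le\dl^{N/32}w(\bar x)^{2N}.
\]
\end{prop}
\begin{proof}
Write $w=w(\bar x)$ and consider family (b).

\emph{Step 1: coordinates.} Put $\zeta_*=\vt w$ and
\[
\zeta_{k,z}(t)=\vt e^{-zt}\qv{\bar x,e_k}+\vt\int_0^te^{-z(t-s)}\qv{dF_s[x^\vt],e_k},\qquad k\le n_1,\ z\in\CZ .
\]
Then $x^\vt=\bar x-\zeta_*\bar x/w+\sum_{k,z}\omega_{k,z}\zeta_{k,z}e_k$. Let $\zeta=(\zeta_\iota)$ list $\zeta_*$, $r^\vt$, $c^\vt$, and the components of all $\zeta_{k,z}$. There are at most $\dl^{-KN}$ coordinates, and all vanish at $\vt=0$. By (H1), they satisfy
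\begin{align*}
d\zeta_\iota&=-z_\iota\zeta_\iota dt+\vt\sum_af_{\iota,a}(\zeta)dZ^a+\vt\,dH_\iota,\qquad\zeta_\iota(0)=\vt\eta_\iota,\\
d\qv{\zeta_\iota,\zeta_{\iota'}}&=\vt^2\sum_af_{\iota\iota',a}(\zeta)dZ^a .
\end{align*}
Here $z_\iota\in\CZ$, the process $H_\iota$ is a stochastic integral with respect to $(W,\CW)$, and the second sum involves only drivers of finite variation. The functions $f_{\iota,a},f_{\iota\iota',a}$ and the numbers $\eta_\iota$ do not depend on the control. By (H2) and \eqref{delta}, the $\eta_\iota$ and the Taylor coefficients of these functions at $0$, up to order $N$, are bounded by $\dl^{-KN}w^2$.

\emph{Step 2: the remainder.} The finite-dimensional vector $\zeta(\dl)$ is smooth in $\vt$ in every $L^p$, so it has a version that is smooth in $\vt$ almost surely. Apply Taylor's formula pathwise. Lemma \ref{lem:var}, \eqref{smooth}, and \eqref{delta} give
\begin{equation}\label{rem}
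\EE\Big|\Psi_v-\sum_{i<N}\frac1{i!}\partial_\vt^i\Psi_v^\vt\big|_{\vt=0}\Big|\le\Gamma^{KN}\dl^{N/16}w^{N+2}\le\dl^{N/32}w^{2N}.
\end{equation}
This holds for random $v$ because $\Theta$ and $\Theta_N$ do not depend on $v$.

\emph{Step 3: conditional moments.} Let $[X]_i$ be the conditional expectation, given $\CF^Y_\dl$, of the $i$th Taylor coefficient of $X$ at $\vt=0$. Consider a monomial $\Pi=\zeta_{\iota_1}\cdots\zeta_{\iota_k}$. We have $[\Pi_t]_i=0$ for $i<k$. We claim that for $k\le i<N$, the process $[\Pi_t]_i$ is a linear combination of integrals \eqref{word} with these properties:
\begin{itemize}
\item each word has length at most $i$ and at most $i$ triples;
\item the triples ending at $t$ have exactly the rates $z_{\iota_1},\dots,z_{\iota_k}$;
\item the coefficients are constants that do not depend on the control, and their absolute values sum to at most $(\dl^{-KN^2}w^2)^i$.
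\end{itemize}
The claim is clear for $k=0$. Otherwise put $\bar z=\sum_lz_{\iota_l}$, and let $\Pi^l$ and $\Pi^{ll'}$ denote $\Pi$ with the indicated factors removed. Conditioning on $Y$ commutes with integration against the drivers and annihilates integrals against $(W,\CW)$. It\^o's formula therefore gives
\begin{align*}
[\Pi_t]_i=\mathbf 1_{\{i=k\}}e^{-\bar zt}\prod_l\eta_{\iota_l}
&+\sum_{l,a}\int_0^te^{-\bar z(t-s)}\big[f_{\iota_l,a}(\zeta_s)\Pi_s^l\big]_{i-1}dZ^a_s\\
&+\sum_{l<l',\,a}\int_0^te^{-\bar z(t-s)}\big[f_{\iota_l\iota_{l'},a}(\zeta_s)\Pi_s^{ll'}\big]_{i-2}dZ^a_s .
\end{align*}
The first term is a multiple of the integral of a word of length zero with $k$ triples. In the other terms we may replace each $f$ by its Taylor polynomial of degree $N$, which has at most $\dl^{-KN^2}$ monomials $\Pi'$. We then apply the induction hypothesis in $i$.

In the first sum, $s$ becomes a new last integration time. The triples belonging to $\Pi'$ end at $s$. The factor $e^{-\bar z(t-s)}$ prolongs the triples belonging to $\Pi^l$ up to $t$ and adds one triple from $s$ to $t$, with rate $z_{\iota_l}$. In the second sum it adds two triples, while the order has dropped by two. This gives the first two properties. The third follows from the bounds in Step 1.

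\emph{Step 4: conclusion.} The variable $\Psi^\vt_v$ is a function of $\zeta(\dl)$. By \eqref{smooth}, the Taylor coefficients of this function at $0$, up to order $N$, are bounded by $\dl^{-KN}w^2$. They are limits of difference quotients, so for an observed element $v$ they are jointly measurable in $\bar x$ and $Y|_{[0,\dl]}$. They can thus be taken out of the conditional expectation. Step 3 gives $\sum_{i<N}[\Psi_v^\vt]_i=\qv{\kappa(\bar x,v),I_\dl}$ with the stated bound on $\kappa$, and \eqref{rem} completes the proof.
\end{proof}

\section{A finite-memory algorithm for partially observed control}\label{sec:alg}
\subsection{The register}
A \emph{$\varrho$-step control} is an admissible control that is constant on each interval $[i\varrho,(i+1)\varrho)$. The vector $Z$ of drivers is a controlled diffusion of fixed dimension. Its coefficients are bounded, continuous in $u\in U$, and independent of the state. We use the following special case of \cite[Theorem 2.1]{JPR19}, which refines a theorem of Krylov \cite{Kry99}: for $t\le1$ and every Lipschitz function $f$,
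\begin{equation}\label{jpr}
\inf_{\varrho\text{-step }u}\EE f(Z_t)\le\inf_u\EE f(Z_t)+K\operatorname{Lip}(f)\,\varrho^{1/4}.
\end{equation}

\begin{prop}\label{prop:reg}
Let $0<\eta\le\dl^N$. There are sampling times in $[0,\dl]$ and update maps as in \eqref{ctrl}, for a register with values in a finite subset of $\rr^n$, with the following properties. They do not depend on the coefficients of the model, and the register uses at most $Kn\log(n/\eta)$ bits. For every $G:\rr^n\to\rr$ that is $1$-Lipschitz for $|\cdot|_1$, there are action maps for which the final register value $q$ satisfies
\[
\EE|q-I_\dl|_1\le\eta,\qquad\EE G(q)\le\inf_u\EE G(I^u_\dl)+\eta .
\]
\end{prop}
\begin{proof}
\emph{Step 1: a scheme.} For a step $\varrho$ dividing $\dl$, discretize each chain \eqref{chain} by
\begin{equation}\label{euler}
\wdh I^i_{t+\varrho}=e^{-\gamma_i\varrho}\Big(\wdh I^i_t+\wdh I_t^{i-1}\big(Z^{a_i}_{t+\varrho}-Z^{a_i}_t\big)\Big),\qquad\wdh I_0=I_0,
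\end{equation}
where the second term is absent for $i=0$. For $t\le1$ we have $\|\int_0^tf\,dZ^a\|_2\le\sqrt t\sup_s\|f_s\|_2$. Induction along a chain gives three facts, for every control:
\begin{itemize}
\item each coordinate of $I$ and $\wdh I$ has $L^2$ norm at most $1$;
\item at grid times, $\|\wdh I^i-I^i\|_2\le N(2\gamma\varrho+\sqrt\varrho)$, where $\gamma=N\max\CZ\le\eta^{-K}$;
\item adding a vector $y$ to $\wdh I$ at one grid time, with the control process unchanged, changes each later coordinate by at most $|y|_1$ in conditional $L^2$ norm.
\end{itemize}
Choose $\varrho_1\ge(\eta/n)^K$ dividing $\dl$ such that $\EE|\wdh I_\dl-I_\dl|_1\le\eta/8$ for all controls and all steps at most $\varrho_1$.

\emph{Step 2: step controls.} Consider \eqref{euler} with step $\varrho_1$, and write one step as $y\mapsto R(y,\mathsf z)$, where $\mathsf z$ is the increment of $Z$. Let $V_i(y)$ be the infimum over all controls of $\EE G(\wdh I_\dl)$ for the scheme started from $y$ at time $i\varrho_1$. The function $V_i$ is $n$-Lipschitz. Conditioning after one step gives
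\[
V_i(y)\ge\inf_u\EE V_{i+1}\big(R(y,Z_{\varrho_1})\big).
\]
The function $V_{i+1}(R(y,\cdot))$ has Lipschitz constant at most $n|y|_1$. By \eqref{jpr}, some $\varrho$-step control makes the last expectation at most $V_i(y)+Kn(1+|y|_1)\varrho^{1/4}$. The expectation is Lipschitz in $y$, uniformly in the control. So this control can be chosen constant on the cells of a countable Borel partition of $\rr^n$.

Concatenate these controls. The total loss is at most $Kn^2\varrho^{1/4}/\varrho_1$, which is at most $\eta/4$ for some $\varrho\ge(\eta/n)^K$ dividing $\varrho_1$. We obtain a $\varrho$-step control $u'$ with
\[
\EE G(I_\dl^{u'})\le\inf_u\EE G(I^u_\dl)+\eta/2 .
\]

\emph{Step 3: rounding.} Run \eqref{euler} with step $\varrho$. For a $\varrho$-step control, the increment of $Z$ is a function of the action and the increment of $Y$. After each step, round every coordinate to a multiple of $\varpi=1/\lceil16n^2/(\eta\varrho)\rceil$. By Step 1, this changes each coordinate by at most $n\varpi/\varrho\le\eta/(16n)$ in $L^2$.

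If a coordinate exceeds $R_0$ in absolute value, set the whole register to $0$, where it stays. This event has probability at most $4n/(\varrho R_0^2)$. By the Cauchy--Schwarz inequality, it adds at most $\eta/16$ to the expected $\ell^1$ error for some $R_0\le(n/\eta)^K$. Hence $\EE|q-I_\dl|_1\le\eta/4$ for every $\varrho$-step control, and the register has at most $(2R_0/\varpi+1)^n$ values.

The register is a controlled Markov chain with finitely many states. Backward induction gives action maps, depending only on time and the register, that minimize $\EE G(q)$ over $\varrho$-step controls up to $\eta/4$. Comparison with $u'$ finishes the proof.
\end{proof}

\subsection{Replacing the control on one block}
From now on, the register is that of Proposition \ref{prop:reg} with $\eta=\dl^{K_3N^3+N}$.

\begin{lem}\label{lem:block}
Let $j<T/\dl$ and $v\in\CV_j$, and let $\mu$ be a finite measure on $E$ with $0<\mu(w^{2N})<\infty$. There are action maps for the register on $[0,\dl]$, and an element $v_q\in\CV_{j+1}$ for each final value $q$, with the following property. Let $v'\in\CV_j$ be the cost function of the control that uses these action maps and then applies the control of $v_q$ to the later increments of $Y$. Then
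\[
\mu(v')\le\mu(v)+5\dl^{N/32}\mu(w^{2N}).
\]
\end{lem}
\begin{proof}
Put $\e_0=\dl^{N/32}\mu(w^{2N})$ and
\[
G(y)=\inf_{f\in\CV_{j+1}}\Big\langle\int_E\kappa(\bar x,f)\mu(d\bar x),\,y\Big\rangle,\qquad y\in\rr^n .
\]
By Proposition \ref{prop:rep} and the choice of $\eta$, each of these linear functions has Lipschitz constant at most $\e_0/\eta$. The same is therefore true of $G$.

Let $u$ be the control of $v$. Freezing the path of $Y$ on $[0,\dl]$ in $u$ gives a control for the remaining time. Its cost function $\wdt v$ is an observed element of $\CV_{j+1}$. Since $e^r$ is a martingale, conditioning at time $\dl$ gives $v(\bar x)=\EE\Psi_{\wdt v}$ with $t^*=\dl$. Proposition \ref{prop:rep}, integrated against $\mu$, yields $\EE G(I^u_\dl)\le\mu(v)+\e_0$.

By Proposition \ref{prop:reg}, there are action maps with $\EE G(q)\le\mu(v)+2\e_0$ and $\EE|q-I_\dl|_1\le\eta$. For each $q$, choose $v_q$ attaining the infimum $G(q)$ up to $\e_0$. Then $v_q$ is an observed element. A second use of Proposition \ref{prop:rep} gives
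\[
\mu(v')\le\EE\Big\langle\int_E\kappa(\bar x,v_q)\mu(d\bar x),\,I_\dl\Big\rangle+\e_0\le\EE G(q)+3\e_0\le\mu(v)+5\e_0 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:up}}
The controller has one register for each block. During a block it updates that block's register by the rounded recursion \eqref{euler} and leaves the others unchanged. We construct its action maps by induction.

Start from an admissible control with cost at most $J^*+T\dl^{N/64-1}$. Suppose that the current control is generated by the registers up to time $j\dl$, with final values $\mathbf q=(q^1,\dots,q^j)$. Suppose also that afterwards it depends only on $\mathbf q$ and the later increments of $Y$. This holds for $j=0$. The cost is then
\[
\EE[e^{r_{j\dl}}c_{j\dl}]+\sum_{\mathbf y}\mu_{\mathbf y}(v_{\mathbf y}),\qquad
\mu_{\mathbf y}(\cdot)=\EE\big[e^{r_{j\dl}};\,x_{j\dl}\in\cdot\,,\ \mathbf q=\mathbf y\big],
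\]
with $v_{\mathbf y}\in\CV_j$. Apply Lemma \ref{lem:block} to each of the finitely many nonzero $\mu_{\mathbf y}$. The new control has the same form with $j+1$ in place of $j$. By Lemma \ref{lem:mom} and \eqref{delta}, the cost increases by at most
\[
5\dl^{N/32}\,\EE\big[e^{r_{j\dl}}w(x_{j\dl})^{2N}\big]\le\dl^{N/32}\Gamma^{KN}\le\dl^{N/64}.
\]
After $T/\dl$ steps we have a controller \eqref{ctrl} with excess cost at most $2T\dl^{N/64-1}\le\dl^{N/128}$. It uses at most $(T/\dl)Kn\log(n/\eta)$ bits. By \eqref{n}, for every $N\ge256$ and every $\dl$ satisfying \eqref{delta},
\begin{equation}\label{key}
\mm\big(\dl^{N/128}\big)\le\dl^{-1}\big(N\log\dl^{-1}\big)^{KN}.
\end{equation}

For (i), fix $N>\max(256,128/\alpha)$ and take $\dl\le\e^{128/N}$ comparable to $\e^{128/N}$.

For (ii) and (iii), we may assume equality in (H4), and constants now depend on $K_0$. Take $\dl\in[\frac12\Gamma^{-K_2},\Gamma^{-K_2}]$. Then \eqref{key} gives
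\[
\log\mm\big(\Gamma^{-N/128}\big)\le K\log\Gamma .
\]
In case (ii), \eqref{beta} gives $N^2\le\log\Gamma\le KN^2$, and we take $N=\lceil KL^{1/3}\rceil$. In case (iii), it gives $N\log N\le\log\Gamma\le KN\log N$, and we take $N=\lceil K\sqrt{L/\log L}\rceil$. \qed

\medskip
The logarithm of the number of sampling times is at most $K\log(n/\eta)$. Thus the bounds are unchanged if the clock is counted as part of the memory.

\section{Examples and lower bounds}\label{sec:ex}
In this section $K$ and $c$ are positive absolute constants. Both examples have uncontrolled dynamics, $T=d=1$, and $h=m=0$. Hence $\QQ=\PP$, and the controller learns about the state through the correlated noise. The running cost is
\[
\ell\big(x,(a,a^2)\big)=a^2-2\varkappa a\varphi(x),\qquad|a|\le1,
\]
with $0<\varkappa\le1$. Put $\Phi_t=\EE[\varphi(x_t)\,|\,\CF^Y_t]$. An \emph{$(\mm,s)$-estimate} is a square integrable function of the increments of $Y$ after time $s$ and of an $\CF_s^Y$-measurable variable $q$ with at most $2^\mm$ values.

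\begin{lem}\label{lem:red}
Let $0<\varrho\le1/24$ and $0<D\le1$, and suppose that $\EE\Phi_t^4\le1$ for all $t$. Suppose also that
\begin{equation}\label{D}
\EE|\Phi_t-V|^2\ge D
\end{equation}
for all $t\in[1/2,1]$, all $s\in[t-2\varrho,t-\varrho]$, and all $(\mm,s)$-estimates $V$. If $\varkappa^2=D/16$, then every controller with at most $\mm$ bits has $J(u)-J^*\ge D^2/256$.
\end{lem}
\begin{proof}
Compare with the control that projects $\varkappa\Phi_t$ onto $[-1,1]$. Since $(|y|-1)_+^2\le y^4$,
\[
J(u)-J^*\ge\int_0^1\EE|a_t-\varkappa\Phi_t|^2dt-\varkappa^4 .
\]
Call $t$ good if there is a sampling time in $[t-2\varrho,t-\varrho]$, or if there is none in $(t-\varrho,t]$. For good $t$, the variable $a_t/\varkappa$ is an $(\mm,s)$-estimate for some $s\in[t-2\varrho,t-\varrho]$. If $t$ is not good, then $t+\varrho$ is good. So the good times in $[1/2,1]$ have measure at least $1/8$, and $J(u)-J^*\ge\varkappa^2D/8-\varkappa^4=D^2/256$.
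\end{proof}

We use two facts about multiple Wiener integrals \cite{Jan97}. An integral $X$ of order $k$ satisfies $\|X\|_p\le(p-1)^{k/2}\|X\|_2$ for $p\ge2$. By the diagram formula, the expectation of a product of integrals with nonnegative kernels is a sum of nonnegative terms, each nondecreasing in the kernels.

\subsection{A linear stochastic heat equation}
\begin{proof}[Proof of Theorem \ref{thm:low}{\rm(i)}]
\emph{Step 1: the model.} Let $N$ be large and $n=N^N$. For $\alpha\in\{1,\dots,N\}^N$, choose integers, all distinct, with
\[
k(\alpha,i)\in[2^{\alpha_i}n^6,2^{\alpha_i+1}n^6)\quad(1\le i\le N),\qquad k_\alpha:=k(\alpha,N+1)\in[n,2n).
\]
Let $dx_t=\Delta x_tdt+g(x_t)dB_t$ and $x_0=0$, where
\[
g(x)=\frac1{2n(N+1)}\sum_\alpha\Big(e_{k(\alpha,1)}+\sum_{i=1}^N\qv{x,e_{k(\alpha,i)}}e_{k(\alpha,i+1)}\Big).
\]
Then $\|g(0)\|\le1$ and $\|Dg\|\le1$. With $s_{N+1}=t$, define
\begin{align*}
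\xi_\alpha(t)&=\int_{0<s_1<\dots<s_N<t}\ \prod_{i=1}^N\sqrt2\,k(\alpha,i)e^{-k(\alpha,i)^2(s_{i+1}-s_i)}\,dY_{s_1}\cdots dY_{s_N},\\
X_\alpha(t)&=\sqrt2\,k_\alpha\int_0^te^{-k_\alpha^2(t-s)}\xi_\alpha(s)dY_s .
\end{align*}
These are the Fourier coefficients of $x_t$ with indices $k(\alpha,N)$ and $k_\alpha$, multiplied by constants at most $n^{KN}$. Hence for a large absolute constant $K_4$, there is a quadratic form $\varphi$ of norm at most $1$ on $E$ such that
\[
\Phi_t=\varphi(x_t)=n^{-K_4N}\Phi^0_t,\qquad\Phi_t^0:=\qv{X(t),\xi(t)}_{\rr^n},\qquad\EE\Phi_t^4\le1 .
\]
The slow vector $X$ stores the past, and the fast vector $\xi$ selects the part of it that matters at time $t$.

\emph{Step 2: moments.} By the It\^o isometry,
\[
0\le\EE\xi_\alpha(t)\xi_{\alpha'}(t)\le\prod_{i=1}^N\frac{2k(\alpha,i)k(\alpha',i)}{k(\alpha,i)^2+k(\alpha',i)^2}\le C_{\alpha\alpha'}:=\prod_{i=1}^N4\cdot2^{-|\alpha_i-\alpha_i'|}.
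\]
The row sums of $C$ are at most $12^N$. So a symmetric matrix with entries between $0$ and those of $C$ has operator norm at most $12^N$.

Let $\xi^s(t)$ be defined as $\xi(t)$ with the restriction $s_1>s$. It depends only on the increments after $s$, and its covariance has norm at most $12^N$. As a function of the gaps $s_{i+1}-s_i$, the squared kernel of $\xi_\alpha$ is a product of exponential probability densities. The same holds for $X_\alpha$. Thus $\EE\xi_\alpha(t)^2$ and $\EE X_\alpha(t)^2$ are at most $1$. By Markov's inequality they are at least $1/2$ for $t\ge1/2$, and
\begin{equation}\label{mix}
\EE|\xi_\alpha(t)-\xi_\alpha^s(t)|^2\le\frac{n^{-11}}{t-s}.
\end{equation}
The diagram formula gives, for $t\ge1/2$,
\begin{equation}\label{big}
\EE(\Phi^0_t)^2\ge\sum_\alpha\EE X_\alpha(t)^2\,\EE\xi_\alpha(t)^2\ge n/4 .
\end{equation}
Take $\varrho=n^{-4}$ and $s\in[t-2\varrho,t-\varrho]$. Then $\|X_\alpha(t)-X_\alpha(s)\|_2\le K/n$. Together with \eqref{mix} and hypercontractivity, this yields
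\begin{equation}\label{split}
\big\|\Phi_t^0-\qv{X(s),\xi^s(t)}\big\|_2\le K3^N .
\end{equation}

\emph{Step 3: few directions see little of $X(s)$.} For a unit vector $y$, the variable $\qv{X(s),y}$ is the terminal value of a continuous martingale with quadratic variation $\qv{y,Qy}$, where
\[
Q_{\alpha\alpha'}=\int_0^s2k_\alpha k_{\alpha'}e^{-(k_\alpha^2+k_{\alpha'}^2)(s-r)}\xi_\alpha(r)\xi_{\alpha'}(r)dr .
\]
We have $0\le\EE Q_{\alpha\alpha'}\le C_{\alpha\alpha'}$, so $\|\EE Q\|\le12^N$. For $r'<r$, the vector $\xi^{r'}(r)$ is independent of $\xi(r')$. By \eqref{mix} and hypercontractivity, the covariance of $\xi_\alpha\xi_{\alpha'}(r)$ and $\xi_\alpha\xi_{\alpha'}(r')$ is therefore at most $K9^Nn^{-11/2}(r-r')^{-1/2}$ in absolute value. Integration gives $\operatorname{Var}Q_{\alpha\alpha'}\le K9^Nn^{-9/2}$.

Summing over the $n^2$ entries, we see that $\Omega'=\{\|Q\|>12^N+1\}$ has probability at most $K9^Nn^{-5/2}$. Consequently, $\EE[|X(s)|^2;\Omega']\le K9^Nn^{-1/4}\le1$. Outside $\Omega'$, the exponential martingale inequality gives
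\[
\PP\big(\{|\qv{X(s),y}|>z\}\setminus\Omega'\big)\le2\exp\Big(-\frac{z^2}{2(12^N+1)}\Big).
\]
For any $2^\mm$ unit vectors $y_q$, a union bound now gives
\begin{equation}\label{max}
\EE\max_q\qv{X(s),y_q}^2\le K12^N(\mm+1).
\end{equation}

\emph{Step 4: conclusion.} Let $V$ be an $(\mm,s)$-estimate. Then $\EE[V\xi^s(t)\,|\,\CF_s^Y]$ is a function $\mathsf a(q)$ of $q$ alone, and $\EE|\mathsf a(q)|^2\le12^N\EE V^2$. By \eqref{split} and \eqref{max},
\[
\EE[V\Phi^0_t]\le\EE\qv{X(s),\mathsf a(q)}+K3^N\|V\|_2\le K12^N\sqrt{\mm+1}\,\|V\|_2 .
\]
With \eqref{big}, this gives
\[
\EE|\Phi^0_t-V|^2\ge n/4-K144^N(\mm+1)\ge1\qquad\text{if }\mm\le\sqrt n .
\]
Thus \eqref{D} holds with $D=n^{-2K_4N}$. By Lemma \ref{lem:red}, every controller with at most $N^{N/2}$ bits loses at least $\exp(-KN^2\log N)$. Choose the largest $N$ for which this exceeds $\e$. Then $N\log N\ge c\sqrt{L\log L}$.
\end{proof}

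\subsection{Multiplicative white noise}
Let $x^{(1)}$ solve the parabolic Anderson equation
\begin{equation}\label{pam}
dx^{(1)}_t=\Delta x^{(1)}_tdt+x^{(1)}_td\CW^{(1)}_t,\qquad x^{(1)}_0=e_1 .
\end{equation}
Put $A_t=\qv{x^{(1)}_t,e_1}$ and $y_t=\int_0^t(1+A_s^2)^{1/2}ds$. The next lemma is a version of the known intermittency estimates \cite{BC95}. We include a proof for the Dirichlet problem.

\begin{lem}\label{lem:tail}
For all large $R$, we have $\PP(y_{1/4}\ge R)\ge\exp(-K(\log R)^{3/2})$.
\end{lem}
\begin{proof}
Let $k$ be a large even integer, and let $O$ be the interval of length $l=100/k$ centered at $\pi/2$. The process $\mathsf B_t=l^{-1/2}\CW^{(1)}([0,t]\times O)$ is a Brownian motion. The chaos expansion of \eqref{pam} gives
\[
\EE[A_t\,|\,\mathsf B]=\sum_{j\ge0}l^{-j/2}\int_{0<s_1<\dots<s_j<t}\qv{e_1,S_{t-s_j}\mathbf 1_O\cdots\mathbf 1_OS_{s_1}e_1}\,d\mathsf B_{s_1}\cdots d\mathsf B_{s_j}.
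\]
The inner products are at most $1$, so the series converges in every $L^p$. The heat kernel of $\Lambda$ dominates the Dirichlet heat kernel of $O$. Hence the inner products are at least $cl\,e^{-\pi^2t/l^2}$. If they are all replaced by this constant, the series becomes that constant times $\exp(l^{-1/2}\mathsf B_t-t/(2l))$. Jensen's inequality and the diagram formula give, at $t=1/8$,
\[
\EE A_t^k\ge(cl)^k\exp\Big(-\frac{k\pi^2t}{l^2}+\frac{k(k-1)t}{2l}\Big)\ge e^{ck^3}.
\]
Since $e^tA_t$ is a martingale, the conditional expectation of $\int_{1/8}^{1/4}A_tdt$ given $\CF_{1/8}$ is a fixed positive multiple of $A_{1/8}$. Thus $\|y_{1/4}\|_k\ge e^{ck^2}$. Lemma \ref{lem:mom}, applied to \eqref{pam} with $N=k$, gives $\|y_{1/4}\|_{2k}\le e^{Kk^2}$. The Paley--Zygmund inequality for $y_{1/4}^k$ yields $\PP(y_{1/4}\ge\frac12e^{ck^2})\ge e^{-Kk^3}$. Take $k$ of order $\sqrt{\log R}$.
\end{proof}

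\begin{proof}[Proof of Theorem \ref{thm:low}{\rm(ii)}]
\emph{Step 1: the model.} A rare high peak of $x^{(1)}$ will start a fast clock, which makes many Fourier coefficients of the recent observations relevant to the cost. Let $n$ be a large integer, $\varrho=n^{-4}$, and $R=2\pi n/\varrho$. Fix a nondecreasing Gevrey function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.

The first component of the state solves \eqref{pam}, and the other three start from zero. Write $y,\theta,\theta'$ for the first three Fourier coefficients of $x^{(2)}$. This component has no noise, and its coefficient $b$ is
\[
\big(y+(1+A^2)^{1/2}\big)e_1+\big(4\theta+R\chi(y/R)\big)e_2+\big(9\theta'+R\chi(y/R-1)\big)e_3 .
\]
The linear terms cancel the Laplacian. So $y$ is the process of Lemma \ref{lem:tail}, and
\[
d\theta=R\chi(y/R)dt,\qquad d\theta'=R\chi(y/R-1)dt .
\]
The last two components solve
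\[
dx^{(3)}=\Delta x^{(3)}dt+\frac1n\sum_{j=1}^n\cos\Big(\frac{j\theta}n\Big)e_j\,dB,\qquad
dx^{(4)}=\Delta x^{(4)}dt+\frac1n\sum_{j=1}^n\sin\Big(\frac{j\theta}n\Big)e_j\,dB .
\]
Set
\[
X_j=n\Big(\qv{x^{(3)},e_j}\cos\frac{j\theta}n+\qv{x^{(4)},e_j}\sin\frac{j\theta}n\Big),\qquad
\varphi=n^{-4}\chi\Big(\frac{8\theta'}R-1\Big)\sum_{j=1}^nX_j^2 .
\]
Since $R\ge1$ and $j/n\le1$, Assumption \ref{ass} and (H4) hold with an absolute constant $K_0$. Moreover,
\[
X_j(t)=\int_0^te^{-j^2(t-r)}\cos\frac{j(\theta_t-\theta_r)}n\,dY_r ,
\]
and $(y,\theta,\theta')$ is independent of $Y$. In particular, $\EE\Phi_t^4\le1$ for large $n$.

\emph{Step 2: the conditional expectation.} Fix $t\in[1/2,1]$ and put $p_t=\EE\chi(8\theta_t'/R-1)$. If $y_{1/4}\ge2R$, then $\theta'_t\ge R/4$. Lemma \ref{lem:tail} therefore gives
\begin{equation}\label{pt}
p_t\ge\exp\big(-K(\log n)^{3/2}\big).
\end{equation}
If $\chi(8\theta'_t/R-1)\ne0$, then $\theta_t'>R/8$. Since $y$ is increasing, this forces $y>R$ on $[t-1/8,t]$, and $\theta$ has speed exactly $R$ on that interval. Averaging over $\CW$, we find
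\[
\Phi_t=\EE\Phi_t+2\int_{0<r<r'<t}\mathsf k(r,r')\,dY_r\,dY_{r'}
\]
with a deterministic bounded kernel $\mathsf k$. For $r,r'\in[t-1/8,t]$,
\[
\mathsf k(r,r')=n^{-4}p_t\sum_{j=1}^nf_j(r)f_j(r'),\qquad f_j(r)=e^{-j^2(t-r)}\cos\frac{2\pi j(t-r)}\varrho .
\]

\emph{Step 3: conclusion.} Let $s\in[t-2\varrho,t-\varrho]$, and put $O_-=[t-3\varrho,t-2\varrho]$ and $O_+=[t-\varrho,t]$. On each of these intervals, the entries of the Gram matrix of $f_1,\dots,f_n$ differ from those of $(\varrho/2)\mathrm{Id}$ by at most $6n^2\varrho^2$. Hence both Gram matrices are at least $(\varrho/4)\mathrm{Id}$.

Let $\psi_1,\dots,\psi_n$ be an orthonormal basis of the span of the $f_j$ in $L^2(O_+)$, and put $\xi_i=\int_{O_+}\psi_i\,dY$. The vector $\mathsf X=\EE[\Phi_t\xi\,|\,\CF^Y_s]$ is centered Gaussian, with coordinates
\[
\mathsf X_i=2\int_0^s\Big(\int_{O_+}\mathsf k(r,r')\psi_i(r')dr'\Big)dY_r .
\]
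The part of this integral over $O_-$ is independent of the rest. The two Gram bounds then show that the covariance of $\mathsf X$ is at least $\rho^2\mathrm{Id}$, where $\rho=n^{-4}p_t\varrho/2$. Comparing the maximum of the density with the volume of a ball, we see that every ball of radius $\rho$ has probability at most $(e/n)^{n/2}$ under the law of $\mathsf X$.

Let $V$ be an $(\mm,s)$-estimate with $\mm\le n$. Then $\EE[V\xi\,|\,\CF_s^Y]=\mathsf a(q)$ takes at most $2^n$ values. By Bessel's inequality, applied conditionally on $\CF_s^Y$,
\[
\EE|\Phi_t-V|^2\ge\EE|\mathsf X-\mathsf a(q)|^2\ge\rho^2\big(1-(4e/n)^{n/2}\big)\ge\rho^2/2 .
\]
By \eqref{pt} and Lemma \ref{lem:red}, every controller with at most $n$ bits loses at least $\exp(-K(\log n)^{3/2})$. Choose the largest $n$ for which this exceeds $\e$. Then $\log n\ge cL^{2/3}$.
\end{proof}

\section{Concluding remarks}
Under Assumption \ref{ass}, a near-optimal controller for \eqref{spde} needs neither a spatial mesh nor particles in its working memory. Rounded values of the linear system \eqref{chain}, kept block by block, are enough. For Gevrey coefficients, no controller of the form \eqref{ctrl} does better in the worst case, apart from the constant in the exponent.

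Several questions remain. The action maps are obtained from the infimum in Lemma \ref{lem:block}, and we have not bounded the work needed to compute them. Our sampling rate is also high: in parts (ii) and (iii) of Theorem \ref{thm:up}, we bound it only by the exponential of a power of $L$. The examples use nonlocal coefficients, so purely Nemytskii models may need less memory. Finally, the count \eqref{n} relies on finitely many actuators and does not cover a control distributed over all of $\Lambda$.

\end{document}
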